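\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\fro}[1]{\lVert#1\rVert_{F}}
\newcommand{\nuc}[1]{\lVert#1\rVert_{*}}
\newcommand{\mx}[1]{\lVert#1\rVert_{\max}}
\newcommand{\lone}[1]{\lVert#1\rVert_{1}}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{How Many Cosine Similarities of Label Representations\\ Can Be Chosen at Will?}
\author{Claude}
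\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Grivas showed that the cosine similarity of one pair of label representations in a softmax classifier can be moved to $1$ or $-1$ without changing any probability. We determine how many pairs can be moved at once. For representations in general position in $\R^d$, $d\ge2$, any $d$ disjoint pairs can be given any prescribed cosine similarities in $(-1,1)$, and this can fail for $d+1$ pairs. For every model that uses all $d$ dimensions, the largest number of pairs that can be moved independently by $\pm\gamma$ is of order $\min(d/\gamma^2,d^2)$. For $k$ Gaussian representations with $d\le k\le c\,d^2/\log d$, the freedom extends to the whole vocabulary. With high probability, \emph{every} way of pairing up the labels is the nearest neighbour relation of some model with the same probabilities, even if the representations must be centered and of length $1$. The paired cosine similarities can be prescribed exactly, up to a size of order $\sqrt{d/k}$, while all others stay below half that size. No model allows this for a larger order of vocabulary or of cosine similarity.
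\end{abstract}

\section{Introduction}

A common way to inspect a language model is to list, for each token, the token whose output vector (its \emph{unembedding}) is closest in cosine similarity. The list might pair ``river'' with ``stream'' and ``violin'' with ``cello''. \citet[Section 3.1]{ng} proved that a single such similarity cannot be trusted. Given two labels of a softmax classifier with different unembeddings, there are models with exactly the same probabilities in which their cosine similarity is $1$ and in which it is $-1$. The construction translates the origin onto the line through the two vectors, which in general cannot be done for two pairs at once. One could therefore hope that a long list is more reliable than one entry. We ask how much of the list can be rewritten. Can a single equivalent model pair ``river'' with ``cello'', ``violin'' with ``stream'', and so on through the vocabulary?

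It is known that the probabilities fix the unembeddings only up to an invertible affine map \citep{roeder,park,leekondor}. \citet{steck} used rescalings to alter cosine similarities in linear models, and \citet{cain} showed experimentally that linear maps alter nearest neighbours. Any linearly independent family can be mapped to any other of the same size \citep[as used by][]{kornblith}, which controls up to $d$ labels in dimension $d$. We know of no earlier result on how many cosine similarities can be prescribed beyond this.

For random vectors, the closest work is on linear associative memories. These store one fixed matching between $n$ Gaussian keys and $n$ Gaussian values up to the sharp threshold $d^2=2n\log n$ \citep{barnfield,giorlandino}. \citet{guo} study retrieval for all permutations with the outer product memory. In our problem the matrix must be positive definite, the same vectors appear on both sides of it, and the targets are chosen after seeing the vectors and must be met exactly. Asking only for unit lengths is an ellipsoid fitting problem, whose Gaussian threshold is $d^2/4$ points \citep{mw,cerda,ks}.

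We prove three results.
\begin{itemize}
\item The theorem of Nielsen and Grivas extends from one pair to $d$ pairs, with arbitrary target values in $(-1,1)$. The number $d$ is optimal (Theorem~\ref{thm:pairs}).
\item In every model that uses all its dimensions, the largest number of cosine similarities that can be moved independently by $\pm\gamma$ is $\min(d/\gamma^2,d^2)$, up to absolute constants (Theorem~\ref{thm:capacity}).
\item For Gaussian unembeddings, all pairings of up to order $d^2/\log d$ labels can be realised (Theorem~\ref{thm:vocab}), with parameters that no model can improve by more than a constant factor (Theorem~\ref{thm:limits}). The main tool is a deviation inequality for the nuclear norm (Lemma~\ref{lem:nuclear}).
\end{itemize}

\section{The Softmax Classifier and its Equivalent Models}

A softmax classifier with labels $1,\dots,k$ consists of an embedding function $f:\mathcal X\to\R^d$ and unembeddings $w_1,\dots,w_k\in\R^d$, the rows of $W\in\R^{k\times d}$. Its probabilities are
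\begin{equation}
p(i\mid x)=\frac{\exp(f(x)\T w_i)}{\sum_{j=1}^k\exp(f(x)\T w_j)}.
\end{equation}
Two classifiers are \emph{equivalent} if they have the same dimension $d$ and the same probabilities on every input. A classifier is \emph{diverse} if its embeddings span $\R^d$ and the affine hull of its unembeddings is $\R^d$. The next lemma is known \citep[see][Proposition B.4]{leekondor}; Appendix~\ref{app:affine} has the short argument.

\begin{lemma}\label{lem:affine}
For every invertible $A\in\R^{d\times d}$ and every $v\in\R^d$, the vectors $Aw_i+v$ are the unembeddings of an equivalent model. If the classifier is diverse, the unembeddings of every equivalent model have this form.
\end{lemma}

We write $\Cos(W)$ for the matrix with entries $\cos(w_i,w_j)=w_i\T w_j/(|w_i||w_j|)$. Any statement about a cosine includes that the two vectors are non-zero. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. The operator, Frobenius and nuclear norms are $\op\cdot$, $\fro\cdot$ and $\nuc\cdot$. The maximum and the sum of the absolute entries are $\mx\cdot$ and $\lone\cdot$, and $\langle A,B\rangle=\tr(A\T B)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

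\section{Cosines of Many Pairs vs Probabilities}

Our first theorem rests on two geometric facts. The first says that one affine map can arrange several groups of points independently, where each group costs one dimension less than its size.

\begin{lemma}\label{lem:groups}
Let $J_1,\dots,J_s$ be disjoint sets of at least two labels each, and let $n=\sum_j(|J_j|-1)$. Assume that any $n+1$ labels in $\bigcup_jJ_j$ have affinely independent unembeddings. Let $T_j$ be a correlation matrix indexed by $J_j$, of rank at most $d$, and assume $\sum_j(|J_j|-\rank T_j)\le1$. Then there is an invertible affine map $F$ of $\R^d$ with
\[
\cos(F(w_a),F(w_b))=(T_j)_{ab}\qquad\text{for all $j$ and all }a,b\in J_j.
\]
\end{lemma}

The second fact limits what affine maps can do. Let $\mathcal P$ be a set of pairs of labels, and let $h$ be a real affine function that is non-zero at all unembeddings occurring in $\mathcal P$. Its \emph{cut vector} $\chi_h\in\{0,1\}^{\mathcal P}$ marks the pairs on which $h$ takes opposite signs. The \emph{angle vector} of a model with unembeddings $w_i'$ has entries $\frac1\pi\arccos\cos(w'_a,w'_b)$, for $\{a,b\}\in\mathcal P$.

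\begin{lemma}\label{lem:cuts}
For a diverse classifier, the closed convex hull of the angle vectors of all equivalent models equals the convex hull of the cut vectors.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:groups} and~\ref{app:cuts}. The second uses the random hyperplane identity of \citet{gw}.

\subsection{Equivalent Models can have Any Cosine Similarities on $d$ Pairs}

\begin{theorem}\label{thm:pairs}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] In any softmax classifier, take $n$ disjoint pairs of labels such that any $n+1$ of their $2n$ unembeddings are affinely independent. (In general position this holds whenever $n\le d$.) Let $t_1,\dots,t_n\in[-1,1]$, with $|t_j|=1$ for at most one $j$. Then there is an equivalent model in which the $j$th pair has cosine similarity exactly $t_j$, for every $j$.
\item[(b)] For every $k\ge2d+2$ there are $d+1$ disjoint pairs and a non-empty open set of matrices $W\in\R^{k\times d}$ with the following property. If a diverse classifier has such a $W$, then in every equivalent model one of these pairs has cosine similarity at least $-\cos\frac{\pi}{d+1}$.
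\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:groups} with $T_j=\left(\begin{smallmatrix}1&t_j\\t_j&1\end{smallmatrix}\right)$, and then Lemma~\ref{lem:affine}.

For (b), take open balls around the $d+1$ vertices of a simplex, so small that any choice of one point per ball is affinely independent. Put both unembeddings of the $j$th pair in the $j$th ball. An affine function that changes sign on every pair has a zero in every ball, so it would vanish identically. Hence each cut vector has at most $d$ ones. By Lemma~\ref{lem:cuts} the $d+1$ angles sum to at most $d\pi$, so one of them is at most $\pi-\frac{\pi}{d+1}$.
\end{proof}

For $n=1$, the hypothesis of (a) says that the two unembeddings differ, and $t_1=\pm1$ gives the theorem of Nielsen and Grivas. (Lemma~\ref{lem:groups} also gives it for $d=1$.) The restriction to one extreme target is necessary for diverse models in general position with $d\ge3$. A cosine of $\pm1$ puts the origin on the line through the pair, and two skew lines stay skew under an invertible affine map.

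\section{Number of Pairs vs Size of the Change}

Theorem~\ref{thm:pairs} moves cosine similarities across their whole range. \textbf{Can more pairs be moved if each is moved less?} In this section, pairs may share labels.

\begin{definition}[Capacity]
A set $\mathcal P$ of pairs is \emph{$\gamma$-adjustable} if there is $b\in\R^{\mathcal P}$ such that every $t\in\R^{\mathcal P}$ with $\max_e|t_e-b_e|\le\gamma$ is the vector of cosine similarities on $\mathcal P$ of some equivalent model. The \emph{capacity} $\operatorname{cap}(\gamma)$ is the largest size of a $\gamma$-adjustable set.
\end{definition}

\begin{theorem}\label{thm:capacity}
For every diverse softmax classifier with $d\ge2$ and every $\gamma\in(0,1)$,
\[
\tfrac16\min(d/\gamma^2,\,d^2)\le\operatorname{cap}(\gamma)\le C\min(d/\gamma^2,\,d^2).
\]
\end{theorem}

See Appendix~\ref{app:capacity} for the proof. Up to constants, the capacity depends neither on the number of labels nor on where their unembeddings lie. The upper bound rounds to one dimension and then bounds a Rademacher average. \citet{arvanitakis} use this strategy for contrastive learning with a margin.

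\section{Cosines of the Whole Vocabulary vs Probabilities}

When $k\ge d$, Theorem~\ref{thm:capacity} leaves room to move $k/2$ pairs by order $\sqrt{d/k}$. \textbf{Can these pairs be chosen freely, and can they be made nearest neighbours?} We show that they can when the unembeddings have enough random coordinates.

The difficulty is that the targets may depend on the unembeddings, so concentration for each fixed target is not enough. We use the following inequality instead. It is a matrix analogue of the increment bounds for $z\mapsto\lVert Gz\rVert$ of \citet{schechtman} and \citet{liaw}.

\begin{lemma}\label{lem:nuclear}
Let $m\le k$ and let $G\in\R^{m\times k}$ have independent $N(0,1)$ entries. For $Z\in\R^{k\times m}$ put $\xi_Z=\nuc{GZ}-\EE\nuc{GZ}$. Then for all $Z,Z'$ and all $\lambda\in\R$,
\[
\EE\exp\bigl(\lambda(\xi_Z-\xi_{Z'})\bigr)\le\exp\bigl(\lambda^2\fro{Z-Z'}^2/2\bigr).
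\]
\end{lemma}

It implies that one draw of two Gaussian matrices can approximate all targets.

\begin{lemma}\label{lem:approx}
Let $k\ge2$ and $\log k\le m\le k$. Let $X,Y\in\R^{k\times m}$ be independent, with independent $N(0,1/m)$ entries, and put $\nu(E)=\op E+4\fro E/\sqrt m$. With probability at least $1-\frac1{2k}$, for every $E\in\R^{k\times k}$ there is $B\in\R^{m\times m}$ with
\[
\op B\le\nu(E),\qquad \mx{XBY\T-E}\le C\sqrt{\frac{\log k}{m}}\;\nu(E).
\]
\end{lemma}

The proofs are in Appendices~\ref{app:nuclear} and~\ref{app:approx}.

\subsection{Equivalent Models can Pair Up the Labels in Every Way}

We say that a model has \emph{$r$ Gaussian coordinates} if the first $r$ coordinates of $w_1,\dots,w_k$ are $k$ independent draws from one Gaussian distribution on $\R^r$, with any mean and any invertible covariance. The other $d-r$ coordinates and the embeddings are arbitrary, and may depend on these draws. Unembeddings are \emph{centered} if they sum to zero. A \emph{pairing} is a partition of the labels into pairs.

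\begin{theorem}\label{thm:vocab}
There are absolute constants $c,C>0$ with the following property. Let a softmax classifier have $r$ Gaussian coordinates, where $2\le r\le k$ and $\log k\le cr$. With probability at least $1-1/k$, both statements below hold.
\begin{enumerate}
\item[(a)] For every symmetric $T\in\R^{k\times k}$ with unit diagonal and $\op{T-I}+7\fro{T-I}/\sqrt r<1$, there is an equivalent model with centered unembeddings $W'$ and
\[
\mx{\Cos(W')-T}\le C\sqrt{(\log k)/r}.
\]
\item[(b)] Suppose also that $k$ is even and $k\log k\le cr^2$, and let $\gamma=\frac1{20}\sqrt{r/k}$. For every pairing and all $t_1,\dots,t_{k/2}\in[-\gamma,\gamma]$, there is an equivalent model such that
\begin{itemize}
\item the unembeddings are centered and have length $1$,
\item the $j$th pair has cosine similarity exactly $t_j$, for every $j$,
\item all other cosine similarities between distinct labels lie in $[-\gamma/2,\gamma/2]$.
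\end{itemize}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:vocab}. Taking all $t_j=\gamma$ makes each label's partner its unique nearest neighbour. Taking all $t_j=-\gamma$ makes the same partner its unique farthest label. The two models have the same probabilities on every input.

\subsection{No Model Allows More}

For $r=d$, both parameters in Theorem~\ref{thm:vocab}(b) have the best possible order among all diverse models, random or not.

\begin{theorem}\label{thm:limits}
Consider any diverse softmax classifier with an even number $k$ of labels.
\begin{enumerate}
\item[(a)] If the conclusion of Theorem~\ref{thm:vocab}(b) holds for some $\gamma\in(0,1)$, then $\gamma\le C\sqrt{d/k}$ and $k\log k\le Cd^2$.
\item[(b)] If for every pairing some equivalent model makes each label's partner its unique nearest neighbour in cosine similarity, then $k\le Cd^2$.
\end{enumerate}
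\end{theorem}

The proof is in Appendix~\ref{app:limits}.

\section{Discussion and Further Questions}

\paragraph{Normalising the Unembeddings.} \citet{ng} gave examples in which centered unit unembeddings still have misleading cosine similarities. Theorem~\ref{thm:vocab}(b) shows that this normalisation can leave the nearest neighbours undetermined even when all probabilities are fixed. A choice such as whitening \citep{park,cain} does fix them, by selecting one equivalent model up to an orthogonal map.

\paragraph{What the Rankings Tell Us.} When the unembeddings are distinct, the sets $\{i:h(w_i)>0\}$ are the top segments of the rankings that the model can produce. So by Lemma~\ref{lem:cuts}, the feasible rankings of a diverse model determine the supremum and infimum, over equivalent models, of every linear combination of angles.

\paragraph{Trained Models.} Theorems~\ref{thm:pairs}, \ref{thm:capacity} and~\ref{thm:limits} make no distributional assumption. Theorem~\ref{thm:vocab} does, and we have not computed its constants, so we make no claim that it applies to a particular trained model. A deterministic condition that could be checked on real unembeddings would be useful.

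\paragraph{Nearest Neighbours Alone.} If we ask only that every pairing be a nearest neighbour relation, with no condition on lengths or gaps, the largest possible vocabulary lies between $c\,d^2/\log d$ and $Cd^2$ for large $d$. We do not know whether the logarithm is needed for this weaker property.

\paragraph{Conclusion.} The probabilities of a softmax classifier in general position leave the cosine similarities of any $d$ disjoint pairs free. The number of pairs that can be left free at scale $\gamma$ is of order $\min(d/\gamma^2,d^2)$. For Gaussian unembeddings this is enough to reassign every nearest neighbour in a vocabulary of nearly quadratic size.

\appendix

\section{Proof that Equivalent Models are Affine Images}\label{app:affine}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
With embeddings $A^{-\top}f(x)$ and unembeddings $Aw_i+v$, every logit changes by the same number $f(x)\T A^{-1}v$. The probabilities are therefore unchanged.

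Conversely, let $(f',W')$ be equivalent to a diverse model $(f,W)$. Let $L$ and $L'$ have rows $w_i-w_1$ and $w_i'-w_1'$. Then $Lf(x)=L'f'(x)$, since both vectors have entries $\log(p(i\mid x)/p(1\mid x))$. The embeddings $f(x)$ span $\R^d$, so the column space of $L$ lies in that of $L'$. The former has dimension $d$ and the latter at most $d$, so they are equal. Hence $L'=LA\T$ with $A$ invertible, and we take $v=w_1'-Aw_1$.
\end{proof}

\section{Proof that One Affine Map can Arrange Several Groups}\label{app:groups}

The idea is to send one point of each group close to the first coordinate axis, and all the others close to the origin. Near the origin, a small perturbation can give these points any directions.

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
The groups contain at least $n+1$ labels, so the hypothesis implies $n\le d$. Pick a root $o_j\in J_j$ for each $j$, and let $D$ be the set of the $n$ non-roots.

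\emph{Step 1: a hyperplane through the non-roots.} For each $j$, the points indexed by $D\cup\{o_j\}$ are affinely independent. So some affine function vanishes on the non-roots but not at $w_{o_j}$. A real vector space is not a finite union of proper subspaces. Hence one affine function $\ell$ satisfies $\ell(w_a)=0$ for all $a\in D$ and $\ell(w_{o_j})\ne0$ for all $j$. Let $\sigma_j$ be the sign of $\ell(w_{o_j})$.

Add $d-n$ auxiliary points to $(w_a)_{a\in D}$ to obtain an affine basis $(w_a)_{a\in D^+}$ of the hyperplane $\{\ell=0\}$. Choose affine functions $\lambda_a$ on $\R^d$, for $a\in D^+$, with $\lambda_a(w_a)=1$ and $\lambda_a(w_b)=0$ for $b\in D^+\setminus\{a\}$.

\emph{Step 2: templates.} Since $\rank T_j\le d$, there are unit vectors $(\zeta_a)_{a\in J_j}$ in $\R^d$ with Gram matrix $T_j$ and $\zeta_{o_j}=\sigma_je_1$. Write $\bar\zeta_a$ for the orthogonal projection of $\zeta_a$ onto $e_1^\perp$. The projections of the non-roots of $J_j$ span a space of dimension $\rank T_j-1$. An orthogonal map fixing $e_1$ can move this space to any subspace of $e_1^\perp$ of the same dimension. These dimensions sum to at least $n-1$, and $n-1\le d-1$. By moving each group separately, we may therefore assume that $(\bar\zeta_a)_{a\in D}$ spans a space of dimension at least $n-1$.

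Choose $a_*\in D$ such that $(\bar\zeta_a)_{a\in D\setminus\{a_*\}}$ is linearly independent. The affine hull of this family misses $0$, so it contains $\rho\bar\zeta_{a_*}$ for at most one $\rho$. Multiply $\zeta_{a_*}$ by any other positive number. This changes no cosine, and it makes $(\bar\zeta_a)_{a\in D}$ affinely independent. For the auxiliary indices, choose $\zeta_a\in e_1^\perp$ so that $(\bar\zeta_a)_{a\in D^+}$ is an affine basis of $e_1^\perp$.

\emph{Step 3: aligning each template with its root.} Let $\mathcal B_j$ be the closed ball with centre $z_j=\ell(w_{o_j})e_1$ and radius $|z_j|/2$. For $x_j\in\mathcal B_j$, let $Q_j(x_j)$ be the orthogonal matrix obtained by applying Gram--Schmidt to the basis $(\sigma_jx_j,e_2,\dots,e_d)$. Then $Q_j$ is continuous, $Q_j(z_j)=I$, and $Q_j(x_j)\zeta_{o_j}=x_j/|x_j|$.

For $x=(x_1,\dots,x_s)\in\prod_j\mathcal B_j$, put $\zeta_a(x)=Q_j(x_j)\zeta_a$ if $a\in J_j$, and $\zeta_a(x)=\zeta_a$ if $a$ is auxiliary. For $\delta>0$ define the affine map
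\[
F_{\delta,x}(w)=\ell(w)e_1+\delta\sum_{a\in D^+}\lambda_a(w)\,\zeta_a(x).
\]
We have $|F_{\delta,x}(w_{o_j})-z_j|\le L\delta$, with $L$ independent of $x$ and $\delta$. For small $\delta$, the continuous map $x\mapsto(F_{\delta,x}(w_{o_j}))_j$ thus sends $\prod_j\mathcal B_j$ to itself. By Brouwer's theorem it has a fixed point $x=x(\delta)$, and $x_j(\delta)\to z_j$ as $\delta\to0$. The map $F=F_{\delta,x(\delta)}$ satisfies
\[
F(w_{o_j})=|x_j|\,Q_j(x_j)\zeta_{o_j},\qquad F(w_a)=\delta\,Q_j(x_j)\zeta_a\quad(a\in J_j\setminus\{o_j\}).
\]
So the cosine matrix of the $j$th group is exactly $T_j$.

\emph{Step 4: invertibility.} The range of the linear part of $F$ contains the $d$ vectors
\[
F(w_{o_1})-F(w_{a_*})\qquad\text{and}\qquad\delta^{-1}\bigl(F(w_a)-F(w_{a_*})\bigr),\quad a\in D^+\setminus\{a_*\}.
\]
As $\delta\to0$, these tend to $z_1$ and $\zeta_a-\zeta_{a_*}$. The first limit is a non-zero multiple of $e_1$, and the others project to a basis of $e_1^\perp$. The limits are thus linearly independent, so $F$ is invertible for small $\delta$.
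\end{proof}

\section{Proof that Angles are Averages of Cuts}\label{app:cuts}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
By Lemma~\ref{lem:affine}, an equivalent model has unembeddings $Aw_i+v$. Let $g$ be a standard Gaussian vector and put $h(w)=g\T(Aw+v)$. Almost surely $h$ is non-zero at the unembeddings occurring in $\mathcal P$. The hyperplane $g^\perp$ separates two vectors at angle $\theta$ with probability $\theta/\pi$ \citep{gw}. So the angle vector is $\EE\chi_h$, a convex combination of cut vectors.

Conversely, fix a cut vector $\chi_h$. The affine map $w\mapsto h(w)e_1+\delta w$ is invertible for all but finitely many $\delta$. As $\delta\to0$, its angle vector tends to $\chi_h$.
\end{proof}

\section{Proof of the Capacity Bounds}\label{app:capacity}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
\emph{Lower bound.} By diversity we may assume that $w_1,\dots,w_d$ are affinely independent. Let $q=\min(\lfloor d/2\rfloor,\lceil\gamma^{-2}\rceil-1)$. Then $q\gamma^2<1$ and $q\ge\min(d/3,\gamma^{-2}/2)$. Given targets $t_{ij}\in[-\gamma,\gamma]$ for $i\le q<j\le d$, define
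\[
u_i=e_i\quad(i\le q),\qquad u_j=\sum_{i\le q}t_{ij}e_i+\Bigl(1-\sum_{i\le q}t_{ij}^2\Bigr)^{1/2}e_j\quad(q<j\le d).
\]
These are linearly independent unit vectors with $u_i\T u_j=t_{ij}$. By Lemma~\ref{lem:groups} with one group, their Gram matrix is the cosine matrix of the first $d$ labels in an equivalent model. Hence $\operatorname{cap}(\gamma)\ge q(d-q)\ge qd/2\ge\frac16\min(d/\gamma^2,d^2)$.

\emph{Upper bound.} Let $\mathcal P$ be $\gamma$-adjustable around $b$, with $|\mathcal P|=n$. The cosine similarities on $\mathcal P$ are a smooth function of $(A,v)$ on an open subset of $\R^{d^2+d}$. Its image contains a cube in $\R^n$, so $n\le d^2+d$.

Next, the family of cut vectors has VC dimension less than $5(d+1)$. Indeed, by Sauer's lemma, halfspaces produce at most $(eN/(d+1))^{d+1}$ sign patterns on at most $N$ points of $\R^d$, when $N\ge d+1$. On $5(d+1)$ pairs there are therefore at most $(10e)^{d+1}<2^{5(d+1)}$ cut patterns.

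Let $\sigma\in\{\pm1\}^{\mathcal P}$ be uniformly random. For a family of $0$--$1$ vectors of VC dimension at most $V\ge1$, the standard chaining bound is $\EE\max_\chi\sum_e\sigma_e\chi_e\le C\sqrt{Vn}$ \citep[Section 8.3]{vershynin}. For each $\sigma$, some equivalent model has angles $\theta_e=\arccos(b_e-\sigma_e\gamma)$. Since $\arccos$ has slope at most $-1$, we have $\sigma_e(\theta_e-\arccos b_e)\ge\gamma$. Summing over $e$ and using Lemma~\ref{lem:cuts} gives
\[
n\gamma\le\pi\max_h\sum_e\sigma_e(\chi_h)_e-\sum_e\sigma_e\arccos b_e.
\]
Taking expectations yields $n\gamma\le C\sqrt{dn}$, so $n\le Cd/\gamma^2$.
\end{proof}

\section{Proof that the Nuclear Norm has Subgaussian Increments}\label{app:nuclear}

We differentiate along a segment. The derivative turns out to be a Gaussian term plus a linear function of a random matrix whose law is more log-concave than the Gaussian.

\begin{proof}[Proof of Lemma~\ref{lem:nuclear}]
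\emph{Step 1: reduction to the derivative.} By continuity and Fatou's lemma, we may assume $\rank Z'=m$. Put $H=Z-Z'$ and $Z_t=Z'+tH$. For all but finitely many $t$, the matrix $Z_t$ has rank $m$. For these $t$, the square matrix $GZ_t$ is almost surely invertible. Write its polar decomposition as $GZ_t=O_tP_t$, with $O_t$ orthogonal and $P_t$ positive definite.

The nuclear norm is Lipschitz, and its gradient at an invertible matrix is the orthogonal polar factor. Put $\Delta_t=\langle O_t,GH\rangle$, so that $|\Delta_t|\le\nuc{GH}$. By Fubini's theorem, almost surely
\[
\xi_Z-\xi_{Z'}=\int_0^1(\Delta_t-\EE\Delta_t)\,dt.
\]
By Jensen's inequality, it suffices to prove that
\begin{equation}\label{eq:derivative}
\EE\exp\bigl(\lambda(\Delta_t-\EE\Delta_t)\bigr)\le\exp(\lambda^2\fro H^2/2)
\end{equation}
whenever $\rank Z_t=m$. Fix such a $t$, and drop it from $O_t$, $P_t$ and $\Delta_t$.

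\emph{Step 2: splitting the derivative.} Write $Z_t=QS$, where $Q\in\R^{k\times m}$ has orthonormal columns and $S\in\R^{m\times m}$ is invertible. Write $H=QH_1+H_2$ with $Q\T H_2=0$, so that $\fro H^2=\fro{H_1}^2+\fro{H_2}^2$. The matrix $G_1=GQ$ is standard Gaussian and independent of $GH_2$. Since $G_1S=OP$,
\begin{equation}\label{eq:split}
\Delta=\langle\Gamma,H_1\T\rangle+\langle O,GH_2\rangle,\qquad\text{where }\Gamma=O\T G_1=PS^{-1}.
\end{equation}
Given $G_1$, the first term is fixed. The second is a centered Gaussian with variance $\fro{OH_2\T}^2=\fro{H_2}^2$.

\emph{Step 3: the law of $\Gamma$.} The matrix $V=P^2=S\T G_1\T G_1S$ is Wishart with $m$ degrees of freedom and scale $S\T S$. Its density on the positive definite cone is proportional to
\[
(\det V)^{-1/2}\exp\bigl(-\tfrac12\tr((S\T S)^{-1}V)\bigr).
\]
Let $p_1,\dots,p_m$ be the eigenvalues of $P$. The map $P\mapsto P^2$ on symmetric matrices has Jacobian $\prod_{i\le j}(p_i+p_j)=2^m\det P\prod_{i<j}(p_i+p_j)$. So the density of $P$ is proportional to
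\[
\exp\bigl(-\tfrac12\fro{PS^{-1}}^2\bigr)\prod_{i<j}(p_i+p_j).
\]
The product is the determinant of the operator $R\mapsto PR+RP$ on antisymmetric matrices. This operator is positive definite and depends linearly on $P$. Since $\log\det$ is concave, the product is log-concave on the positive definite cone.

Now $\Gamma$ is an injective linear function of $P$. Let $\mathcal L$ be the space of all $RS^{-1}$ with $R$ symmetric, equipped with the Frobenius inner product. On $\mathcal L$, the matrix $\Gamma$ has density $e^{-\fro\Gamma^2/2}\psi(\Gamma)$, where $\psi$ is log-concave and has at most polynomial growth.

\emph{Step 4: the Laplace transform.} For $\Theta\in\mathcal L$,
\[
\log\EE e^{\langle\Gamma,\Theta\rangle}-\tfrac12\fro\Theta^2=\log\int_{\mathcal L}e^{-\fro{\Gamma-\Theta}^2/2}\,\psi(\Gamma)\,d\Gamma.
\]
A convolution of log-concave functions is log-concave \citep{prekopa}, so this is a concave function of $\Theta$. At $\Theta=0$ it has value $0$ and gradient $\EE\Gamma$, so it is at most $\langle\EE\Gamma,\Theta\rangle$. Taking $\Theta$ to be the orthogonal projection of $\lambda H_1\T$ onto $\mathcal L$ gives
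\[
\EE\exp\bigl(\lambda\langle\Gamma-\EE\Gamma,H_1\T\rangle\bigr)\le\exp(\lambda^2\fro{H_1}^2/2).
\]
Conditioning on $G_1$ in \eqref{eq:split} now gives \eqref{eq:derivative}.
\end{proof}

\section{Proof that One Gaussian Draw Serves All Targets}\label{app:approx}

We use two standard results. Below, $\lVert\cdot\rVert_{L^p}$ is the $L^p$ norm of a random variable.

The first is Talagrand's comparison inequality, in the form obtained by integrating its tail bound \citep[Section 8.6]{vershynin}. Let $\mathcal K\ni0$ be a compact subset of a Euclidean space. Let $(\xi_z)_{z\in\mathcal K}$ be a continuous process with $\xi_0=0$ and $\EE e^{\lambda(\xi_z-\xi_{z'})}\le e^{\lambda^2|z-z'|^2/2}$ for all $z,z',\lambda$. Then, for $p\ge1$ and a standard Gaussian vector $g$,
\begin{equation}\label{eq:talagrand}
\Bigl\lVert\sup_{z\in\mathcal K}|\xi_z|\Bigr\rVert_{L^p}\le C\Bigl(\EE\sup_{z\in\mathcal K}\langle g,z\rangle+\sqrt p\,\sup_{z\in\mathcal K}|z|\Bigr).
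\end{equation}

The second is the Chevet--Gordon inequality \citep{gordon}. For a fixed matrix $R$ with $k$ columns and $Y$ as in the lemma, it gives $\EE\op{RY}\le\op R+\fro R/\sqrt m$. By the Gaussian Poincar\'e inequality, the variance of $\op{RY}$ is at most $\op R^2/m$. Hence
\begin{equation}\label{eq:chevet}
\bigl(\EE\op{RY}^2\bigr)^{1/2}\le\op R+2\fro R/\sqrt m.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
For $\Lambda\in\R^{k\times k}$ put
\[
\Phi(\Lambda)=\nuc{X\T\Lambda Y},\qquad\varphi(\Lambda)=\EE\Phi(\Lambda),\qquad\Xi=\sup_{\lone\Lambda\le1}|\Phi(\Lambda)-\varphi(\Lambda)|.
\]

\emph{Step 1: $\Xi$ is small.} Let $p=2+\log k$. Condition on $Y$, with rows $y_j$, and let $\rho=\max_j|y_j|$. The set $\mathcal K=\{\Lambda Y:\lone\Lambda\le1\}$ is the convex hull of the $2k^2$ matrices $\pm e_iy_j\T$. Each has Frobenius norm at most $\rho$, so $\EE\sup_{Z\in\mathcal K}\langle g,Z\rangle\le\rho\sqrt{2\log(2k^2)}$. Lemma~\ref{lem:nuclear} with $G=\sqrt m\,X\T$, together with \eqref{eq:talagrand}, gives
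\[
\Bigl(\EE_X\sup_{\lone\Lambda\le1}|\Phi(\Lambda)-\EE_X\Phi(\Lambda)|^p\Bigr)^{1/p}\le C\rho\sqrt{(\log k)/m}.
\]
Since $\log k\le m$, Gaussian concentration gives $\lVert\rho\rVert_{L^p}\le k^{1/p}(1+C\sqrt{p/m})\le C$. So the supremum above has unconditional $L^p$ norm at most $C\sqrt{(\log k)/m}$. By transposition, the same holds with $\EE_Y$ in place of $\EE_X$. Now write
\[
\Phi-\varphi=(\Phi-\EE_X\Phi)+\EE_X(\Phi-\EE_Y\Phi).
\]
Jensen's inequality gives $\lVert\Xi\rVert_{L^p}\le\varepsilon$, where $\varepsilon=C\sqrt{(\log k)/m}$. By Markov's inequality, the event $\{\Xi\le3\varepsilon\}$ has probability at least $1-3^{-p}\ge1-\frac1{2k}$.

\emph{Step 2: a deterministic inequality.} Fix $\Lambda$ and $E$. Apply \eqref{eq:chevet} to $Y$ given $X$, and then to $X$. Since $\EE\fro{X\T E}^2=\fro E^2$, we get $(\EE\op{X\T EY}^2)^{1/2}\le\nu(E)$. Also $\EE XX\T=\EE YY\T=I$. By duality of the nuclear and operator norms, and then Cauchy--Schwarz,
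\begin{equation}\label{eq:dual}
\langle\Lambda,E\rangle=\EE\langle X\T\Lambda Y,\,X\T EY\rangle\le\nu(E)\,\lVert\Phi(\Lambda)\rVert_{L^2}\le\nu(E)\bigl(\varphi(\Lambda)+\varepsilon\lone\Lambda\bigr).
\end{equation}
The two ends of \eqref{eq:dual} are not random, and the inequality holds for all $\Lambda$ and $E$.

\emph{Step 3: separation.} Fix any $X,Y$ with $\Xi\le3\varepsilon$, and any $E$. By \eqref{eq:dual},
\[
\langle\Lambda,E\rangle\le\nu(E)\bigl(\nuc{X\T\Lambda Y}+4\varepsilon\lone\Lambda\bigr)\qquad\text{for all }\Lambda.
\]
As a function of $\Lambda$, the right side is the support function of the compact convex set
\[
\{XBY\T+R:\ \op B\le\nu(E),\ \mx R\le4\varepsilon\nu(E)\}.
\]
So $E$ belongs to this set, which is the claim.
\end{proof}

\section{Proof that the Whole Vocabulary can be Rearranged}\label{app:vocab}

\begin{proof}[Proof of Theorem~\ref{thm:vocab}]
Let $m=\lfloor r/2\rfloor\ge r/3$ and $N(E)=\op E+7\fro E/\sqrt r$. Then $\nu\le N$, and $\log k\le m$ if $c\le1/3$.

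\emph{Step 1: a family of equivalent models.} Apply an invertible affine map that standardises the Gaussian coordinates and then shrinks all coordinates after the first $2m$. This brings $W$ to the form $[X\ Y\ V]$, with $X,Y$ as in Lemma~\ref{lem:approx} and $\op V^2\le1/r$. The block $V$ may be empty. Let $\Pi=I-\ones\ones\T/k$. For $\op B<1$ define
\[
M_B=\begin{pmatrix}I&B&0\\B\T&I&0\\0&0&I\end{pmatrix},\qquad W_B=\frac1{\sqrt2}\,\Pi\,[X\ Y\ V]\,M_B^{1/2}.
\]
The matrix $M_B$ is positive definite, and multiplying by $\Pi$ subtracts the mean row. So by Lemma~\ref{lem:affine}, the rows of $W_B$ are the centered unembeddings of an equivalent model. Their Gram matrix is $K_0+S(B)$, where
\[
K_0=\tfrac12\Pi(XX\T+YY\T+VV\T)\Pi,\qquad S(B)=\tfrac12\Pi(XBY\T+YB\T X\T)\Pi.
\]

\emph{Step 2: the good event.} The rows of $\Pi$ have $\ell_1$ norm at most $2$, and the rows of $I-\Pi$ have length $k^{-1/2}$. Hence, for all $E,R\in\R^{k\times k}$,
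\begin{equation}\label{eq:center}
\mx{\Pi(E+R)\Pi-E}\le3\op E/\sqrt k+4\mx R.
\end{equation}
Each entry of $\frac12(XX\T+YY\T)-I$ is an average of $2m$ independent centered variables with bounded subexponential norm. By Bernstein's inequality and a union bound, all entries have absolute value at most $C\sqrt{(\log k)/r}$, with probability at least $1-\frac1{2k}$.

Combine this event with that of Lemma~\ref{lem:approx}, and use \eqref{eq:center} and $k\ge r$. We obtain an absolute constant $C_1$ such that, with $\eta=C_1\sqrt{(\log k)/r}$, the following hold with probability at least $1-1/k$:
\begin{enumerate}
\item[(i)] $\mx{K_0-I}\le\eta$;
\item[(ii)] for every symmetric $E$ there is $B(E)$ with $\op{B(E)}\le N(E)$ and $\mx{S(B(E))-E}\le\eta N(E)$.
\end{enumerate}
The rest of the proof uses only (i) and (ii).

\emph{Step 3: part (a).} Take $c$ so small that $\eta\le1/4$. Since $N(T-I)<1$, we may use $B=B(T-I)$. The Gram matrix $K=K_0+S(B)$ satisfies $\mx{K-T}\le2\eta$. In particular, its diagonal entries lie in $[1-2\eta,1+2\eta]$. Therefore
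\[
|\Cos(W_B)_{ij}-K_{ij}|=|\Cos(W_B)_{ij}|\,\bigl|1-\sqrt{K_{ii}K_{jj}}\bigr|\le2\eta,
\]
and $\mx{\Cos(W_B)-T}\le4\eta$.

\emph{Step 4: part (b).} We remove the error on the prescribed entries by successive approximation, as in the proof of the open mapping theorem. Let $\Omega$ consist of the diagonal and the positions $(a,b)$ with $a$ and $b$ paired. Write $R_\Omega$ for the matrix that agrees with $R$ on $\Omega$ and is zero elsewhere. Each row and column has two positions in $\Omega$, so
\begin{equation}\label{eq:mask}
N(R_\Omega)\le\bigl(2+7\sqrt{2k/r}\bigr)\mx R\le12\sqrt{k/r}\,\mx R.
\end{equation}
Since $k\log k\le cr^2$, we can take $c$ so small that $12\eta\sqrt{k/r}\le1/8$.

Let $T$ have unit diagonal, the targets $t_j$ in the paired positions, and zeros elsewhere. Then $N(T-I)\le\gamma+7\gamma\sqrt{k/r}\le2/5$. Define
\[
E_0=(T-K_0)_\Omega,\qquad B_i=B(E_i),\qquad E_{i+1}=(E_i-S(B_i))_\Omega.
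\]
By (i), (ii) and \eqref{eq:mask}, we have $N(E_0)\le\frac25+\frac18$ and $N(E_{i+1})\le N(E_i)/8$. Thus $\sum_iN(E_i)\le3/5$, and $B=\sum_iB_i$ converges with $\op B\le3/5$.

Since $S(B_i)_\Omega=E_i-E_{i+1}$, we get $S(B)_\Omega=E_0$. So the Gram matrix of $W_B$ equals $T$ on $\Omega$. This gives unit lengths and the exact targets. Outside $\Omega$ every $E_i$ vanishes, so there the entries of $K_0+S(B)$ have absolute value at most
\[
\eta+\eta\sum_iN(E_i)\le2\eta\le\tfrac1{48}\sqrt{r/k}<\gamma/2.\qedhere
\]
\end{proof}

\section{Proof that No Model Allows More}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
The number of pairings is $(k-1)!!\ge(k/2)!\ge(k/(2e))^{k/2}$. This is at least $k^{k/4}$ when $k\ge30$. We may assume $k\ge30$, since smaller values are covered by the constants. By Lemma~\ref{lem:affine}, every equivalent model has a Gram matrix of the form $K_{ab}=(Aw_a+v)\T(Aw_b+v)$.

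(a) Any pairing is a $\gamma$-adjustable set. So Theorem~\ref{thm:capacity} gives $k/2\le Cd/\gamma^2$, which is the bound on $\gamma$.

For each pairing, take the model with all targets equal to $\gamma$. Its unembeddings have length $1$, so its cosine matrix is its Gram matrix. This has the form $[W\ \ones]\,M\,[W\ \ones]\T$ with $M\in\R^{(d+1)\times(d+1)}$. The off-diagonal parts of these matrices therefore lie in one linear space of dimension at most $(d+1)^2$.

In the norm $\mx\cdot$, these off-diagonal parts have size at most $\gamma$, and different pairings give points at distance at least $\gamma/2$. The open balls of radius $\gamma/4$ around them are disjoint and lie in the ball of radius $5\gamma/4$. Comparing volumes gives $k^{k/4}\le5^{(d+1)^2}$, so $k\log k\le Cd^2$.

(b) Which of two labels $i,j$ is closer to $a$ in cosine similarity is determined by the signs of $K_{ai}$, $K_{aj}$ and $K_{ai}^2K_{jj}-K_{aj}^2K_{ii}$. Over all $a,i,j$, these are at most $2k^3$ polynomials of degree at most $6$ in the $q=d^2+d$ entries of $(A,v)$. We may assume $k\ge q$.

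A family of at most $n$ real polynomials of degree at most $D$ in $q$ variables, with $n\ge q\ge2$, has at most $(50Dn/q)^q$ sign patterns \citep[Theorem 6.2.1]{matousek}. Different pairings need different sign patterns. Hence $k^{k/4}\le(600k^3)^q$, which gives $k\le Cd^2$.
\end{proof}

\end{document}
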